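# Segmentation of Motion into Dynamics Based Primitives: the Sharp Local Minimax Error under Small Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Del Vecchio, Murray and Perona showed that the switching times of a sequence of affine systems can be located with an error that vanishes with the perturbation, provided that the velocity turns at every switch and no segment lies in a hyperplane. We remove both conditions from the segmentation problem and determine the smallest achievable error, including its constant. The full state is measured, the disturbance and the measurement error have known bounds $\varepsilon$ and $\eta$, and the unknown vector fields, affine or not, have uniformly bounded derivatives of orders $1$ to $r$. Suppose that at a switch the first derivative of the nominal trajectory to jump has order $k+1\le r$, and that the jump has size $\gamma$. As the noise tends to zero, a two-pass algorithm finds the number of switches and locates this one within $(1+o(1))H$, without knowing $k$ or $\gamma$. Here $H$ solves an extremal problem for polynomials. It equals $2(k!\,\varepsilon/\gamma)^{1/k}$ when $\eta=0$ and $k\ge1$, and $2((k+1)!\,\eta/\gamma)^{1/(k+1)}$ when $\varepsilon=0$. If the model class is translation invariant and admits certain small perturbations of the nominal fields, no estimator does better uniformly near the nominal trajectory, whatever the ratio of $\varepsilon$ to $\eta$. The constant is unchanged by sampling at a step that is small compared with $H$. For uniformly sampled affine systems it is attained by convex programming.

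**Keywords:** signal segmentation, switched systems, set membership identification, classification, minimax estimation, Chebyshev polynomials

## 1 Introduction

A recording of a person who draws, reaches or walks is easier to interpret once it has been cut into elementary actions. In (Del Vecchio *et al.*, 2003) each such action, or *moveme*, is a solution of $\dot x=Ax+b+d(t)$, where $A$ lies in one of finitely many known classes and $d$ is bounded. The main result of that paper, Theorem 4.1, concerns a score that combines the quality of fit with the change of direction of the velocity. Suppose that the disturbance is small and the matrices are close to the centers of their classes. Then the maximizer of the score lies in an interval that shrinks to the next switching time, and the segment is classified correctly.

That theorem has two structural hypotheses. The *interconnection condition* requires the velocity to change direction at each switch, which excludes smooth transitions and changes of speed. The *excitation condition* requires that no segment lie in a hyperplane, which excludes straight strokes. The state is measured exactly and continuously, and no lower bound on the error is given.

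The problem has since been studied from several sides. Without noise, a switch can be recognized from a jump in some derivative of the output; see (Vidal *et al.*, 2003) and, for the associated observability theory, (Küsters and Trenn, 2018). Distinguishability of affine modes under bounded disturbances is treated in (Gómez-Gutiérrez *et al.*, 2017). For discrete time affine models with bounded noise, (Ozay *et al.*, 2012) compute an explanation of the data with the fewest switches. For functions given with deterministic error, (Antonova, 2009) locates kinks with an error of optimal order; see also (Ageev and Antonova, 2011). Exact worst case constants are known for the neighboring problem of differentiating a noisy signal (Haimovich *et al.*, 2021).

There is a parallel theory for random noise, which includes change points of diffusions with small noise (Kutoyants, 1994). For piecewise polynomials, (Yu *et al.*, 2022) obtain rates that adapt to the smoothness of each change and are minimax up to logarithms. For parametric differential equations with independent measurement errors and no disturbance, (Zhang and Yao, 2026) obtain nearly minimax rates under identifiability and Gram matrix conditions. The detectability of velocity jumps in piecewise smooth systems is analyzed in (Murari *et al.*, 2026). These results use a different noise model, and they neither imply ours nor follow from it.

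Which switches can be located under bounded noise, and how accurately? We attach to each switch an order $k$ and a size $\gamma$, and to these a length $H$. For small noise with known bounds, we prove that $H$ is asymptotically the local minimax error. The upper bound needs only bounded derivatives of the vector fields and a jump in the trajectory at some order not exceeding their smoothness. For affine systems this covers every switch that changes the trajectory at all. The lower bound needs a mild richness condition on the model class. In the setting of (Del Vecchio *et al.*, 2003) the error becomes exactly zero, and we find the sharp disturbance threshold for this. To our knowledge, the exact constant has not been determined before for this problem, nor has the optimal joint dependence on disturbance and measurement error for switches of every order.

Our estimator is not the maximizer of the score mentioned above, and its ingredients are known. Greedy extension of a segment for as long as one model explains it is used in (Ozay *et al.*, 2012). Enclosing a change point between a forward and a backward pass is an idea found in (Frick *et al.*, 2014). Taking the midpoint of an enclosure, and proving optimality with two indistinguishable signals, are standard in optimal recovery (Micchelli and Rivlin, 1977). The new part is the analysis: we reduce the overlap of the two passes to a polynomial extremal problem, and we realize its solution by two trajectories of the model.

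The plan is as follows. Section 2 defines the order of a switch and the length $H$. Section 3 states the problem and the estimator. Section 4 proves the main theorem and gives a convex implementation. Section 5 contains examples, and the lemmas are proved in the appendix.

## 2 Dynamical Description of a Switch

### 2.1 Definitions, properties, choice of model class

Vectors carry the Euclidean norm, and $\overline x=(x^T,1)^T$.

**Definition 2.1.** Let $r\ge1$ be an integer and $L>0$. A *model class* is a nonempty set $\mathcal F$ of $C^r$ maps $F:\mathbb R^n\to\mathbb R^n$ such that $\|D^jF(\xi)\|\le L$ for all $\xi$ and all $1\le j\le r$.

No bound is placed on $F$ itself. The largest model class is denoted by $\mathcal F_{r,L}$. The moveme class is

$$\mathcal F_{\rm aff}=\{\xi\mapsto A\xi+b:\ A\in\mathcal C^1\cup\dots\cup\mathcal C^m,\ b\in\mathbb R^n\},$$

where the $\mathcal C^j$ are disjoint compact sets of matrices, for instance closed balls. For this class we take $r=n+1$. Stability is not required.

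A *nominal system* consists of times $0=\tau_0^\circ<\dots<\tau_l^\circ=T$, fields $F_1^\circ,\dots,F_l^\circ\in\mathcal F$, and a continuous trajectory $x^\circ$ with

$$\dot x^\circ=F_i^\circ(x^\circ),\qquad t\in(\tau_{i-1}^\circ,\tau_i^\circ).\tag{1}$$

Let $x_i^\circ$ be the solution of $\dot x=F_i^\circ(x)$ on $\mathbb R$ that extends the $i$th segment. It is of class $C^{r+1}$.

**Definition 2.2.** The *order* $k_i$ of the $i$th switch is the least $k\ge0$ for which

$$v_i=(x_{i+1}^\circ-x_i^\circ)^{(k+1)}(\tau_i^\circ)$$

exists and is nonzero. Its *size* is $\gamma_i=\|v_i\|$.

The interconnection condition implies $k_i=0$. We call a segment *exciting* if no nonzero $w\in\mathbb R^{n+1}$ satisfies $w^T\overline x^\circ(t)=0$ throughout it.

**Proposition 2.1.** *Let $\mathcal F=\mathcal F_{\rm aff}$. For each switch, exactly one of the following holds.*

*(i) The order $k_i$ exists, the vectors $(\overline x_i^\circ)^{(j)}(\tau_i^\circ)$, $0\le j\le k_i$, are linearly independent, and hence $k_i\le n$.*

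*(ii) $x_{i+1}^\circ\equiv x_i^\circ$, so that the same trajectory is generated without this switch.*

*If the $i$th segment is exciting and $F_i^\circ\ne F_{i+1}^\circ$, then (i) holds.*

*Proof.* Write $F_i^\circ(\xi)=A_i\xi+b_i$, and put

$$D=(A_{i+1}-A_i\,|\,b_{i+1}-b_i),\qquad \overline A=\begin{pmatrix}A_i&b_i\\0&0\end{pmatrix},\qquad a_j=(\overline x_i^\circ)^{(j)}(\tau_i^\circ)=\overline A^ja_0 .$$

The difference $w=x_{i+1}^\circ-x_i^\circ$ satisfies $\dot w=A_{i+1}w+D\overline x_i^\circ$ and $w(\tau_i^\circ)=0$. Hence $k_i$ is the least $k$ with $Da_k\ne0$, and $v_i=Da_{k_i}$.

If $a_0,\dots,a_{k_i}$ were dependent, some $a_j$ with $j\le k_i$ would lie in the span of its predecessors. That span would be invariant under $\overline A$ and annihilated by $D$, contradicting $Da_{k_i}\neq0$.

If instead $Da_k=0$ for all $k$, then $D\overline x_i^\circ\equiv0$ and $w\equiv0$. For an exciting segment this forces $D=0$. □

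### 2.2 Resolution

Fix $k\ge0$, $\gamma>0$ and $\varepsilon,\eta\ge0$ with $\varepsilon+\eta>0$. If $k=0$, assume also that $4\varepsilon\le\gamma$. Let $\mathcal P$ be the set of real polynomials with $p^{(k+1)}\equiv\gamma$.

**Definition 2.3.** The *resolution* $H=H(k,\gamma,\varepsilon,\eta)$ is the supremum of those $h\ge0$ for which some $p\in\mathcal P$ satisfies

$$|p(t)-p(s)|\le4\eta+2\varepsilon|t-s|\qquad\text{for all }s,t\in[-h,h].\tag{2}$$

We use two classical facts (Rivlin, 1990), with suprema taken over $[-h,h]$.

- *Chebyshev's theorem.* Among real polynomials of degree $N\ge1$ with leading coefficient $a$, the least value of $\|p\|_\infty$ is $2^{1-N}|a|h^N$.
- *Markov's inequality.* If $p$ has degree at most $N$, then $\|p'\|_\infty\le N^2h^{-1}\|p\|_\infty$.

Write $\operatorname{osc}p=\max p-\min p$. Subtracting a constant from $p$ and applying Chebyshev's theorem gives

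$$\min_{p\in\mathcal P}\ \operatorname{osc}p=\frac{2^{1-k}\gamma h^{k+1}}{(k+1)!}.\tag{3}$$

**Proposition 2.2.** *We have*

$$H=\frac{2\eta}{\gamma-2\varepsilon}\quad(k=0),\qquad\qquad H=\frac{2\varepsilon}{\gamma}+\sqrt{\frac{8\eta}{\gamma}}\quad(k=1).$$

*For $k\ge1$ put*

$$H'=2\left(\frac{k!\,\varepsilon}{\gamma}\right)^{1/k},\qquad H''=2\left(\frac{(k+1)!\,\eta}{\gamma}\right)^{1/(k+1)}.$$

*Then $H=H'$ if $\eta=0$, and $H=H''$ if $\varepsilon=0$. In general $\max\{H',H''\}\le H\le4H'+H''$.*

*Proof.* For $k=0$, condition (2) says $2\gamma h\le4\eta+4\varepsilon h$.

For $k=1$, the set of solutions of (2) is convex and invariant under $t\mapsto-t$, so we may take $p=\gamma t^2/2$. The maximum of $|p(t)-p(s)|-2\varepsilon|t-s|$ is then $\frac\gamma2(h-2\varepsilon/\gamma)_+^2$, which gives the formula.

If $\eta=0$, then (2) says $\|p'\|_\infty\le2\varepsilon$, and Chebyshev's theorem applies to $p'$. If $\varepsilon=0$, use (3). The general lower bound follows by monotonicity.

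Finally, (2) implies $\operatorname{osc}p\le4(\eta+\varepsilon h)$. By (3) and $2(k+1)\le4^k$, this gives $h^{k+1}\le(H'')^{k+1}+(4H')^kh$. If $h>4H'+H''$, division by $h^{k+1}$ gives $1\le(H''+4H')/h<1$, which is impossible. □

## 3 Problem Statement

The observation times form a set $\mathcal T\subset[0,T]$. Either $\mathcal T=[0,T]$, and we put $\Delta=0$, or $\mathcal T$ is finite, contains $0$ and $T$, and has largest gap $\Delta$.

An *experiment* with $l$ segments consists of times $0=\tau_0<\dots<\tau_l=T$, fields $F_i\in\mathcal F$, an absolutely continuous trajectory $x$ and a record $y$, such that

$$\begin{aligned}\dot x&=F_i(x)+d(t),&\|d(t)\|&\le\varepsilon&&\text{for almost all }t\in(\tau_{i-1},\tau_i),\\ &&\|y(t)-x(t)\|&\le\eta&&\text{for all }t\in\mathcal T.\end{aligned}\tag{4}$$

An estimator is given $y$, $\mathcal F$, $\varepsilon$ and $\eta$. It is not given $l$, the fields, or a minimal segment length. The model of (Del Vecchio *et al.*, 2003) is the case $\mathcal F=\mathcal F_{\rm aff}$, $\eta=\Delta=0$, with their modeling uncertainty $\delta U_i$ included in the matrix of $F_i$.

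We measure performance near a nominal system (1). Let $\mathcal E_\kappa$ be the set of experiments with $l$ segments such that $\sup_t\|x(t)-x^\circ(t)\|\le\kappa$.

**Definition 3.1.** An interval $I=[s,t]\subset[0,T]$ is *consistent* if there are $F\in\mathcal F$ and an absolutely continuous $z:I\to\mathbb R^n$ such that

$$\|\dot z-F(z)\|\le\varepsilon\ \text{ almost everywhere on }I,\qquad\|z-y\|\le\eta\ \text{ on }I\cap\mathcal T .$$

The pair $(F,z)$ is called a *witness*.

Every true segment is consistent, and so is every subinterval of a consistent interval. The *forward pass* starts from $f_0=0$ and sets

$$f_i=\sup\{t\in[f_{i-1},T]:[f_{i-1},t]\text{ is consistent}\}.$$

It stops at the first index $\hat l$ with $f_{\hat l}=T$. The *backward pass* starts from $g_{\hat l}=T$ and sets

$$g_{i-1}=\inf\{s\in[0,g_i]:[s,g_i]\text{ is consistent}\},\qquad i=\hat l,\dots,1 .$$

The estimated switching times are

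$$\hat\tau_i=\tfrac12(f_i+g_i),\qquad 1\le i<\hat l.\tag{5}$$

For $\mathcal F_{\rm aff}$ we also classify. Let $\hat J_i$ be the set of indices $j$ such that $[f_{i-1},g_i]$ has a witness with matrix in $\mathcal C^j$. Let $J_i^\circ$ be the set of $j$ such that the $i$th nominal segment solves $\dot x=Ax+b$ for some $A\in\mathcal C^j$ and some $b$.

If that segment is exciting, it determines $(A|b)$, and $J_i^\circ$ has one element. If $J_i^\circ$ has several elements, no method can choose among them, even from the noiseless record $x^\circ$.

## 4 Main Result

The upper bound uses the first two of the following assumptions.

**Assumption 4.1.** Every switch of the nominal system has an order, and $k_i\le r-1$.

By Proposition 2.1, for $\mathcal F_{\rm aff}$ this excludes only switches that leave no trace in the trajectory.

**Assumption 4.2.** The bounds $\varepsilon,\eta\ge0$ are known and $\varepsilon+\eta>0$. Moreover $4\varepsilon\le\gamma_i$ whenever $k_i=0$.

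The last condition is automatic for small noise. The lower bound at the $i$th switch also needs some freedom in the model class.

**Assumption 4.3.** If $F\in\mathcal F$ and $c\in\mathbb R^n$, then $F(\cdot-c)\in\mathcal F$. If $k=k_i\ge1$, there are in addition Lipschitz functions $\phi_0,\dots,\phi_{k-1}:\mathbb R^n\to\mathbb R$ such that

$$\phi_j(x_i^\circ(\tau_i^\circ+t))=t^j+O(|t|^k)\quad\text{as }t\to0,$$

and $F_{i+1}^\circ+\big(\sum_jc_j\phi_j\big)v_i\in\mathcal F$ for all sufficiently small real $c_j$.

Lemma 4.4 verifies this in the interior of $\mathcal F_{\rm aff}$ and of $\mathcal F_{r,L}$. Put

$$H_i=H(k_i,\gamma_i,\varepsilon,\eta),\qquad K_i=1+k_i^2(k_i+1)^2 .$$

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold, and let $0<\theta<1$. There is $\kappa>0$, depending only on $\theta$, $\mathcal F$ and the nominal system, such that (a) and (b) hold for all $\varepsilon,\eta,\Delta\le\kappa$ and every experiment in $\mathcal E_\kappa$.*

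*(a) We have $\hat l=l$. For $1\le i<l$, we have $g_i\le\tau_i\le f_i$ and*

$$|\hat\tau_i-\tau_i|\le\frac{f_i-g_i}{2}\le(1+\theta)\,(H_i+K_i\Delta).\tag{6}$$

*(b) If $\mathcal F=\mathcal F_{\rm aff}$, then for $1\le i\le l$ the set $\hat J_i$ contains the class of $F_i$ and is contained in $J_i^\circ$. In particular, the class is identified whenever the $i$th nominal segment is exciting.*

*(c) Conversely, let Assumption 4.3 hold at the $i$th switch, and let $\kappa>0$ be arbitrary. If $\varepsilon+\eta$ is small enough and $H_i>0$, then $\mathcal E_\kappa$ contains two experiments with the same record whose $i$th switching times are $\tau_i^\circ\pm(1-\theta)H_i$. This holds for every $\mathcal T$. Hence every estimator of $\tau_i$ has error at least $(1-\theta)H_i$ on one of the two.*

Thus, under the three assumptions and with $\Delta=o(H_i)$, the ratio of the minimax error over $\mathcal E_\kappa$ to $H_i$ tends to $1$, as first the noise and then $\kappa$ tend to zero. No relation between $\varepsilon$ and $\eta$ is needed. The single estimator (5) attains this limit at all switches simultaneously.

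### 4.1 Intermediate results and proof of the theorem

We use four lemmas, proved in the appendix. In the first two, $k,\gamma,\varepsilon,\eta$ are as in Section 2.2. For $h>0$ and a Lipschitz function $p$ on $[-h,h]$, put

$$\mu=\eta+\varepsilon h,\qquad N_h(p)=\sup_{-h\le s<t\le h}\frac{|p(t)-p(s)|}{4\eta+2\varepsilon(t-s)},\qquad\Psi(h)=\inf_{p\in\mathcal P}N_h(p).$$

**Lemma 4.1.** *The infimum defining $\Psi$ is attained, and*

$$\frac{\operatorname{osc}p}{4\mu}\le N_h(p)\le\frac{h\|p'\|_\infty}{2\mu},\qquad\frac{\gamma h^{k+1}}{2^{k+1}(k+1)!\,\mu}\le\Psi(h)\le\frac{\gamma h^{k+1}}{2\mu}.\tag{7}$$

*If $k\ge1$ and $h\ge H$, then $\Psi(h)\ge h/H$. For every $k$, if $H>0$ and $0<\theta<1$, then*

$$(1-\theta)^{k+1}\le\Psi((1-\theta)H)\le1-\theta/2.\tag{8}$$

The next lemma shows that the extremal problem is stable under perturbation and under sampling.

**Lemma 4.2.** *Let $h>0$ and $\beta\ge0$. Let $S$ be either $[-h,h]$, with $\Delta=0$, or a finite subset of $[-h,h]$ that contains $\pm h$ and has gaps at most $\Delta$. Suppose that $p\in C^{k+1}[-h,h]$ satisfies $|p^{(k+1)}-\gamma|\le\beta\gamma$ and*

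$$|p(t)-p(s)|\le(1+\beta)(4\eta+2\varepsilon|t-s|),\qquad s,t\in S .$$

*Then, with $M=3\cdot2^k(k+1)!$,*

$$(1-M\beta)\,h\le(1+\beta)H+k^2(k+1)^2\Delta .$$

The third lemma replaces the excitation condition. The parameters of a witness need not be near the true ones, but the derivatives of its noiseless trajectory are.

**Lemma 4.3.** *Let Assumption 4.1 hold. Consider a sequence of experiments along which $\varepsilon$, $\eta$, $\Delta$ and $\sup_t\|x-x^\circ\|$ tend to zero. Let $I_\nu$ be consistent intervals whose endpoints converge to $s<t$, with witnesses $(F_\nu,z_\nu)$. Let $u_\nu$ solve $\dot u=F_\nu(u)$ on $[0,T]$ and agree with $z_\nu$ at some time in $I_\nu$.*

*Then $(u_\nu)$ is bounded in $C^{r+1}[0,T]$, hence precompact in $C^r[0,T]$, and each of its limit points equals $x^\circ$ on $[s,t]$. In particular, $(s,t)$ contains no nominal switching time.*

**Lemma 4.4.** *Under Assumption 4.1, Assumption 4.3 holds at the $i$th switch in each of the following cases.*

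*(i) $\mathcal F=\mathcal F_{\rm aff}$, and either $k_i\le1$ or the matrix of $F_{i+1}^\circ$ is interior to its class.*

*(ii) $\mathcal F=\mathcal F_{r,L}$, and $\sup_\xi\|D^jF_{i+1}^\circ(\xi)\|<L$ for $1\le j\le r$.*

*Proof of Theorem 4.1.* If no suitable $\kappa$ existed, there would be a sequence of experiments as in Lemma 4.3, each with $l$ segments and each violating (a) or (b). Steps 1 to 3 show that (a) and (b) hold along a subsequence of any such sequence. We suppress the sequence index $\nu$. Steps 4 and 5 prove (c).

*Step 1: the number of switches.* Suppose that $f_{i-1}\ge\tau_{i-1}$. Either $f_{i-1}\ge\tau_i$, or $[f_{i-1},\tau_i]$ is part of a true segment and is consistent. In both cases $f_i\ge\tau_i$. By induction $\hat l\le l$.

Put $f_i=T$ for $\hat l<i\le l$, and pass to a subsequence along which each $f_i$ converges to some $f_i^*$. Every compact subinterval of $(f_{i-1}^*,f_i^*)$ is eventually consistent. By Lemma 4.3, none of these open intervals contains a nominal switching time. The $l-1$ distinct points $\tau_1^\circ,\dots,\tau_{l-1}^\circ$ therefore all occur among $f_1^*\le\dots\le f_{l-1}^*$. Hence $f_i^*=\tau_i^\circ$ for all $i$, and eventually $\hat l=l$.

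The same induction, run backward from $g_l=T$, gives $g_i\le\tau_i$ and $g_0=0$. The same counting argument gives $g_i\to\tau_i^\circ$ along a further subsequence. It remains to prove the second inequality of (6).

*Step 2: the overlap of the two passes.* Fix $i$, write $k,\gamma,v$ for $k_i,\gamma_i,v_i$, and let $w=(f_i-g_i)/2$. Then $w\to0$. If $w\le\Delta$ there is nothing to prove, so consider the terms of the sequence with $w>\Delta$.

Choose observation times $t_1<t_2$ in $(g_i,f_i)$ such that $h=(t_2-t_1)/2$ satisfies

$$w\le(1+o(1))h+\Delta.\tag{9}$$

For finite $\mathcal T$, the first and the last observation time in this interval will do. For $\mathcal T=[0,T]$, take points close enough to its ends.

Eventually $f_{i-1}<t_1<t_2<g_{i+1}$. The intervals $[f_{i-1},t_2]$ and $[t_1,g_{i+1}]$ are consistent, because $t_2<f_i$ and $t_1>g_i$. Let $(F^-,z^-)$ and $(F^+,z^+)$ be their witnesses, and let $u^\pm$ solve $\dot u=F^\pm(u)$ with $u^\pm(t_1)=z^\pm(t_1)$.

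The two intervals converge to the $i$th and the $(i+1)$th nominal segment. Since $k+1\le r$, Lemma 4.3 gives

$$(u^+-u^-)^{(k+1)}(\tau_i^\circ)\to v .$$

It also bounds the derivatives of order $k+2$. Since $t_1,t_2\to\tau_i^\circ$, the scalar function $p=v^T(u^+-u^-)/\gamma$ satisfies

$$\sup_{[t_1,t_2]}|p^{(k+1)}-\gamma|\to0.\tag{10}$$

On $[t_1,t_2]$, Gronwall's inequality gives $\|z^\pm-u^\pm\|\le\varepsilon(e^{L(t-t_1)}-1)/L$. Hence $\|\dot z^\pm-\dot u^\pm\|\le\varepsilon e^{2Lh}$ almost everywhere. At observation times we also have $\|z^+-z^-\|\le2\eta$. Writing

$$u^+-u^-=(z^+-z^-)-(z^+-u^+)+(z^--u^-),$$

we obtain

$$|p(t)-p(s)|\le4\eta+2\varepsilon e^{2Lh}|t-s|,\qquad s,t\in\mathcal T\cap[t_1,t_2].\tag{11}$$

By (10) and (11), Lemma 4.2 applies, after a shift of time, with $\beta\to0$. It yields

$$h\le(1+o(1))\big(H_i+k^2(k+1)^2\Delta\big).$$

Together with (9), this proves (a).

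*Step 3: classification.* Eventually $[f_{i-1},g_i]$ is a nondegenerate subinterval of $[\tau_{i-1},\tau_i]$. So the class of $F_i$ belongs to $\hat J_i$.

Suppose that $j\in\hat J_i$ infinitely often, with witnesses whose fields are $A_\nu\xi+b_\nu$, $A_\nu\in\mathcal C^j$. By compactness and Lemma 4.3, along a subsequence $A_\nu\to A\in\mathcal C^j$ and $u_\nu\to u$ in $C^1$, where $u=x^\circ$ on the $i$th nominal segment. Then $b_\nu=\dot u_\nu-A_\nu u_\nu$ converges to some $b$, and $\dot u=Au+b$. Thus $j\in J_i^\circ$. Since there are finitely many classes, (b) follows.

*Step 4: two trajectories near the switch.* We turn to (c). Shift time so that $\tau_i^\circ=0$. Write $k,\gamma,v$ as before, and put

$$h=(1-\theta)H_i,\qquad\mu=\eta+\varepsilon h,\qquad\sigma=v/\gamma .$$

By Proposition 2.2, $h\to0$ as $\varepsilon+\eta\to0$. The constants in the $O$ terms below do not depend on $\varepsilon$ or $\eta$. By (7) and (8),

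$$\mu=O(h^{k+1}),\qquad h^{k+1}=O(\mu).\tag{12}$$

Choose $p\in\mathcal P$ with $N_h(p)\le1-\theta/2$. Then $\operatorname{osc}p\le4\mu=O(h^{k+1})$. Rescaling to $[-1,1]$ and using the equivalence of norms on polynomials of bounded degree, we get

$$p'(t)=\frac{\gamma t^k}{k!}+\sum_{j<k}c_jt^j,\qquad c_j=O(h^{k-j}).$$

We first split $p$ into a part that the measurement error can hide and a part that the disturbance can hide, using the Lipschitz envelope of (McShane, 1934). Put $\eta_1=(1-\theta/2)\eta$ and $\varepsilon_1=(1-\theta/2)\varepsilon$, and define

$$p_2(t)=2\eta_1+\min_{|s|\le h}\{p(s)+2\varepsilon_1|t-s|\},\qquad p_1=p-p_2 .$$

The minimum lies between $p(t)-4\eta_1$ and $p(t)$. Both functions are Lipschitz, and

$$|p_1|\le2\eta_1,\qquad|p_2'|\le2\varepsilon_1\ \text{ almost everywhere}.\tag{13}$$

Next we perturb the field that follows the switch. Let

$$G=F_{i+1}^\circ+\Big(\sum_{j<k}c_j\phi_j\Big)\sigma ,$$

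where the sum is empty if $k=0$. Since $c_j=O(h)$, Assumption 4.3 gives $G\in\mathcal F$ for small noise. On $[-h,h]$, Taylor's formula gives

$$x_{i+1}^\circ-x_i^\circ=O(h^{k+1}),\qquad\dot x_{i+1}^\circ-\dot x_i^\circ=\frac{vt^k}{k!}+O(h^{k+1}).$$

As $F_{i+1}^\circ$ is Lipschitz, it follows that $F_{i+1}^\circ(x_i^\circ)-F_i^\circ(x_i^\circ)=vt^k/k!+O(h^{k+1})$. Also $c_j\phi_j(x_i^\circ(t))=c_jt^j+O(h^{k+1})$. Therefore

$$G(x_i^\circ(t))-F_i^\circ(x_i^\circ(t))=p'(t)\sigma+O(h^{k+1}),\qquad|t|\le h.\tag{14}$$

Define $\xi$ on $[-h,h]$ by

$$\dot\xi=F_i^\circ(\xi)+\tfrac12p_2'\sigma,\qquad\xi(-h)=x^\circ(-h).$$

Its disturbance is at most $\varepsilon_1$, so $\xi-x_i^\circ=O(\varepsilon h)=O(h^{k+1})$. Put

$$R(t,\psi)=G\big(\xi(t)+p_1(t)\sigma+\psi\big)-F_i^\circ(\xi(t))-p'(t)\sigma .$$

This function is continuous in $t$ and $L$-Lipschitz in $\psi$. By (12), (13) and (14), $R(t,0)=O(h^{k+1})$.

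The remainder $R$ must also be shared between the two kinds of noise. Let $\lambda=\eta/\mu\in[0,1]$, and let $\psi$ solve

$$\dot\psi=\lambda R(t,\psi),\qquad\psi(-h)=0 .$$

Gronwall's inequality gives $\psi=O(\lambda h^{k+2})$ and $R(t,\psi(t))=O(h^{k+1})$. Since $1-\lambda=\varepsilon h/\mu$, relation (12) yields

$$\psi=O(\eta h),\qquad(1-\lambda)R(t,\psi(t))=O(\varepsilon h).\tag{15}$$

Set $\zeta=\xi+p_1\sigma+\psi$. Using $p_1'=p'-p_2'$ and the definition of $R$, we find

$$\dot\zeta=G(\zeta)-\tfrac12p_2'\sigma-(1-\lambda)R(t,\psi(t)).$$

By (13) and (15), for small noise and on $[-h,h]$,

$$\|\dot\xi-F_i^\circ(\xi)\|\le\varepsilon,\qquad\|\dot\zeta-G(\zeta)\|\le\varepsilon,\qquad\|\zeta-\xi\|\le2\eta.\tag{16}$$

*Step 5: extension to the whole time interval.* Put $c^\pm=\zeta(\pm h)-\xi(\pm h)$, so that $\|c^\pm\|\le2\eta$.

- For $t\le-h$, let $\xi=x^\circ$ and $\zeta=x^\circ+c^-$. There $\zeta$ follows the fields $F_j^\circ(\cdot-c^-)$, $j\le i$, without disturbance.
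- For $t\ge h$, let $\zeta$ follow $G,F_{i+2}^\circ,\dots,F_l^\circ$ without disturbance, switching at the nominal times. Let $\xi=\zeta-c^+$, which follows the same fields composed with translation by $c^+$.

All these fields lie in $\mathcal F$. By (16), $\zeta$ is an admissible trajectory with $l$ segments whose $i$th switch is at $-h$. Likewise $\xi$ is one whose $i$th switch is at $h$. Moreover $\|\zeta-\xi\|\le2\eta$ at all times, so $y=(\zeta+\xi)/2$ is an admissible record for both.

Since $h$, $c^\pm$ and the $c_j$ tend to zero with the noise, Gronwall's inequality shows that both trajectories tend uniformly to $x^\circ$. Hence both experiments eventually lie in $\mathcal E_\kappa$. This proves (c). □

In the original setting of exact and continuous measurement, there is also an explicit threshold that involves no asymptotics.

**Proposition 4.1.** *Let $\eta=\Delta=0$. If an experiment satisfies*

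$$\|F_{i+1}(x(\tau_i))-F_i(x(\tau_i))\|>4\varepsilon\qquad\text{for }1\le i<l,$$

*then $\hat l=l$ and $\hat\tau_i=\tau_i$ for all $i$. The constant $4$ cannot be lowered for any estimator, even for stable scalar affine systems.*

*Proof.* Suppose that a consistent interval contains $\tau_i$ in its interior. Its witness is $(F,x)$ for some $F$. Then $\|F(x)-F_i(x)\|\le2\varepsilon$ just before $\tau_i$, and $\|F(x)-F_{i+1}(x)\|\le2\varepsilon$ just after it. By continuity the jump is at most $4\varepsilon$, a contradiction. Induction now gives $f_i=g_i=\tau_i$.

For sharpness, take $F_1(\xi)=-\xi$ and $F_2(\xi)=-\xi+4\varepsilon$. Let $d=\varepsilon$ before the switch and $d=-\varepsilon$ after it. The single field $-\xi+2\varepsilon$ generates the same trajectory with disturbance $-d$. □

**Remark 4.1.** Under the hypotheses of Theorem 4.1 of (Del Vecchio *et al.*, 2003), we have $k_i=0$, $\eta=\Delta=0$, and exciting segments. Then $H_i=0$, and parts (a) and (b) recover the switching times and the classes exactly. The nominal matrices may lie anywhere in their classes, so closeness to the centers is not needed either.

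**Remark 4.2.** The constant in $H_i$ refers to a neighborhood in which the fields may vary. Its order of magnitude cannot be improved even if everything except $\tau_i$ is known. To see this, delay the $i$th nominal switch by $h$. By the expansions preceding (14), $x^\circ$ is a trajectory of the delayed system with a disturbance of size $O(h^k)$. By Gronwall's inequality, it is also within $O(h^{k+1})$ of the undisturbed trajectory of that system. So a delay of order $\eta^{1/(k+1)}$ cannot be detected, and for $k\ge1$ neither can one of order $\varepsilon^{1/k}$.

**Remark 4.3.** By Lemma 4.4, $\mathcal F_{\rm aff}$ and $\mathcal F_{r,L}$ have the same asymptotic local minimax error at an affine nominal system interior to both. Knowing that the dynamics are affine therefore does not improve even the constant.

### 4.2 Algorithm implementation

The test in Definition 3.1 is not convex in general. For uniformly sampled affine systems it can be replaced by a convex test with no asymptotic loss.

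Let $\mathcal F=\mathcal F_{\rm aff}$, with all matrices of Frobenius norm at most $L$. Let $\mathcal T=\{0,\Delta,2\Delta,\dots,T\}$ and $L'=(e^{L\Delta}-1)/\Delta$. Say that an interval $I$ *passes* if there are a matrix $B$, a vector $c$ and vectors $z_t$, $t\in I\cap\mathcal T$, such that

$$\|B\|_F\le L',\qquad\|z_t-y(t)\|\le\eta,\qquad\Big\|\frac{z_{t+\Delta}-z_t}{\Delta}-By(t)-c\Big\|\le e^{L\Delta}\varepsilon+L'\eta.\tag{17}$$

The last constraint is imposed when both $t$ and $t+\Delta$ lie in $I$. This is a second order cone feasibility problem. The algorithm has three steps:

1. compute $f_1,\dots,f_{\hat l}$, each by bisection over the samples using (17);
2. compute $g_{\hat l-1},\dots,g_1$ in the same way;
3. return the intervals $[g_i,f_i]$ and their midpoints.

It solves $O(\hat l\log(2+T/\Delta))$ convex problems.

**Proposition 4.2.** *In this setting, Theorem 4.1(a) remains true when consistent intervals are replaced by passing intervals.*

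*Proof.* Subintervals of passing intervals pass. A true segment with field $A\xi+b$ passes: by variation of constants, (17) holds with

$$z_t=x(t),\qquad B=\frac{e^{\Delta A}-I}{\Delta},\qquad c=\frac1\Delta\int_0^\Delta e^{sA}b\,ds .$$

Conversely, let (17) hold with $\Delta$ small. The power series of the logarithm defines a real matrix $A'=\Delta^{-1}\log(I+\Delta B)$ with $\|A'\|_F\le2L$. Put

$$W=\frac1\Delta\int_0^\Delta e^{sA'}ds=I+O(\Delta),\qquad w_t=\frac{z_{t+\Delta}-z_t}{\Delta}-Bz_t-c .$$

Then $\|w_t\|\le e^{L\Delta}\varepsilon+2L'\eta$. The solution of $\dot z=A'z+W^{-1}c+W^{-1}w_t$ on $[t,t+\Delta]$ that starts at $z_t$ ends at $z_{t+\Delta}$. Concatenate these solutions, and continue them without disturbance to the ends of $I$. This shows that $I$ is consistent for the affine class with $\|A\|_F\le2L$ and the disturbance bound

$$\varepsilon'=(1+O(\Delta))(\varepsilon+2L\eta).$$

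Lemma 4.3 and Steps 1 and 2 apply to these witnesses. The right side of (11) becomes $4\eta+2\varepsilon'e^{4Lh}|t-s|$. Because $|t-s|\le2h\to0$, this is at most $(1+o(1))(4\eta+2\varepsilon|t-s|)$. Lemma 4.2 then gives the same conclusion. □

## 5 Examples

### 5.1 A straight stroke with a change of speed

In the plane, let $x(0)=0$ and $\dot x=-x+b_i$, with $b_1=(1,0)^T$ and $b_2=(2,0)^T$. The nominal trajectory is straight and its direction never changes. Both the excitation condition and the interconnection condition therefore fail.

Here $k=0$ and $\gamma=1$. With exact continuous measurements, Proposition 4.1 recovers the switch exactly for every $\varepsilon<1/4$. With measurement error, the resolution is $2\eta/(1-2\varepsilon)$.

### 5.2 A smooth transition

Let a scalar system switch from $\dot x=-x$ to $\dot x=-2x+1$ at the moment when $x=1$. The velocity equals $-1$ on both sides, so a test based on a change of velocity sees no switch. The acceleration jumps from $1$ to $2$. Hence $k=1$ and $\gamma=1$, and the local minimax error is asymptotic to

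$$2\varepsilon+\sqrt{8\eta}.$$

### 5.3 Switches of every order

Take an exciting affine segment whose matrix is interior to its class. The vectors $a_0,\dots,a_n$ in the proof of Proposition 2.1 form a basis, since otherwise their span would be a proper invariant subspace containing $\overline x_i^\circ(t)$ for all $t$. Let $w_0,\dots,w_n$ be the dual basis.

For $0\le k\le n$ and a small vector $v\ne0$, changing the parameters by $D=vw_k^T$ produces a switch of order $k$ and size $\|v\|$. Thus all the orders allowed by Proposition 2.1 occur. The slowest rate for affine systems in dimension $n$ is exactly $\varepsilon^{1/n}+\eta^{1/(n+1)}$.

## 6 Conclusions

Under small bounded noise, the accuracy with which a switch can be located is determined to leading order by its order, its size and the two noise bounds. One forward and one backward pass attain this accuracy, and under Assumption 4.3 no method improves on it uniformly near the nominal trajectory. Neither a turn of the velocity nor excitation is needed for segmentation.

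The result has limits. The threshold $\kappa$ comes from a compactness argument and is not explicit, although the threshold of Proposition 4.1 is. We do not claim that the sampling term in (6) is optimal. We give an efficient implementation only for affine systems, and we have not tested it on recordings of human motion. Unknown noise bounds and measurement of only part of the state are not covered.

## 7 Appendix

**Proof of Lemma 4.1**

The denominator in $N_h$ is at most $4\mu$. The ratio $u/(4\eta+2\varepsilon u)$ is nondecreasing in $u>0$, and equals $h/(2\mu)$ at $u=2h$. This proves the bounds on $N_h$ in (7).

The lower bound on $\Psi$ follows from (3), and the upper bound from the choice $p=\gamma t^{k+1}/(k+1)!$. The infimum is attained because $N_h$ is a norm on the finite dimensional space of polynomials of degree at most $k+1$ that vanish at $0$.

For $c\ge1$, the map $p\mapsto c^{k+1}p(\cdot/c)$ is a bijection of $\mathcal P$. Under the corresponding change of variables, the numerator in $N_h$ is multiplied by $c^{k+1}$, and the denominator by a factor between $1$ and $c$. Hence

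$$c^k\Psi(h)\le\Psi(ch)\le c^{k+1}\Psi(h).\tag{18}$$

If $k\ge1$, it follows that $\Psi$ is continuous and increases strictly from $0$ to $\infty$. Condition (2) can be met exactly when $\Psi(h)\le1$, so $\Psi(H)=1$. The remaining claims for $k\ge1$ now follow from (18).

If $k=0$, then $\Psi(h)=\gamma h/(2\eta+2\varepsilon h)$. For $H>0$ this gives

$$\Psi((1-\theta)H)=\frac{1-\theta}{1-2\theta\varepsilon/\gamma}.$$

Since $4\varepsilon\le\gamma$, this lies between $1-\theta$ and $(1-\theta)/(1-\theta/2)\le1-\theta/2$. □

**Proof of Lemma 4.2**

Let $k=0$. The hypotheses with $s=-h$ and $t=h$ give $(1-\beta)\gamma h\le(1+\beta)(2\eta+2\varepsilon h)$. Equivalently,

$$h\,[(\gamma-2\varepsilon)-\beta(\gamma+2\varepsilon)]\le2(1+\beta)\eta .$$

Since $\gamma+2\varepsilon\le3(\gamma-2\varepsilon)$, division by $\gamma-2\varepsilon$ proves the claim.

Now let $k\ge1$. We may assume $h\ge H$. Let $q\in\mathcal P$ have the same derivatives as $p$ at $0$ up to order $k$. Then $\|(p-q)'\|_\infty\le\beta\gamma h^k$. Let $\Pi$ denote piecewise linear interpolation on $S$, or the identity if $S=[-h,h]$. We estimate the three terms in

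$$q=\Pi p-\Pi(p-q)+(q-\Pi q).$$

First, $N_h(\Pi p)\le1+\beta$. For $S=[-h,h]$ this is the hypothesis. For finite $S$, the grid $S\times S$ cuts the region $s\le t$ into rectangles and triangles. On each of them, the function

$$|\Pi p(t)-\Pi p(s)|-(1+\beta)(4\eta+2\varepsilon(t-s))$$

is convex, and it is nonpositive at the vertices.

Second, interpolation does not increase the Lipschitz constant. So (7) gives

$$N_h(\Pi(p-q))\le\frac{\beta\gamma h^{k+1}}{2\mu}\le M\beta\,\Psi(h)\le M\beta\,N_h(q).$$

Third, $\|(q-\Pi q)'\|_\infty\le\Delta\|q''\|_\infty$. Two applications of Markov's inequality give

$$\|q''\|_\infty\le k^2(k+1)^2h^{-2}\cdot\tfrac12\operatorname{osc}q .$$

By (7), it follows that $N_h(q-\Pi q)\le k^2(k+1)^2(\Delta/h)\,N_h(q)$.

The triangle inequality now yields

$$\Big(1-M\beta-k^2(k+1)^2\frac\Delta h\Big)N_h(q)\le1+\beta .$$

If the bracket is nonpositive, the claim is immediate. Otherwise use $N_h(q)\ge\Psi(h)\ge h/H$. □

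**Proof of Lemma 4.3**

By Gronwall's inequality, $\|u_\nu-z_\nu\|\le\varepsilon Te^{LT}$ on $I_\nu$. At observation times in $I_\nu$ we have $\|z_\nu-x\|\le2\eta$. Hence

$$\sup_{I_\nu\cap\mathcal T}\|u_\nu-x^\circ\|\to0.\tag{19}$$

Let $\omega=\frac14\min\{t-s,1/L\}$. For large $\nu$ there are observation times $t_1<t_2$ in $I_\nu$ with $\omega/2\le t_2-t_1\le\omega$. Since $\ddot u_\nu=DF_\nu(u_\nu)\dot u_\nu$, Gronwall's inequality gives

$$\|\dot u_\nu(t')-\dot u_\nu(t_1)\|\le(e^{L|t'-t_1|}-1)\,\|\dot u_\nu(t_1)\|,\qquad t'\in[0,T].\tag{20}$$

As $e^{1/4}-1<1/2$, integration over $[t_1,t_2]$ gives

$$\|u_\nu(t_2)-u_\nu(t_1)\|\ge\frac\omega4\|\dot u_\nu(t_1)\| .$$

The left side is bounded, by (19). By (20), $\dot u_\nu$ is then bounded on $[0,T]$ uniformly in $\nu$, and so is $u_\nu$.

For $1\le j\le r$, differentiate the equation $j$ times. This expresses $u_\nu^{(j+1)}$ through $DF_\nu,\dots,D^jF_\nu$ and $\dot u_\nu,\dots,u_\nu^{(j)}$. By induction, $(u_\nu)$ is bounded in $C^{r+1}$. The Arzelà–Ascoli theorem gives precompactness in $C^r$.

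Since $\Delta\to0$, relation (19) shows that every limit point equals $x^\circ$ on $[s,t]$. Thus $x^\circ$ is of class $C^r$ on $(s,t)$. At $\tau_i^\circ$ its derivative of order $k_i+1\le r$ jumps, so $\tau_i^\circ\notin(s,t)$. □

**Proof of Lemma 4.4**

Both classes are translation invariant, since for an affine field a translation changes only $b$. This settles the case $k_i=0$. Let $k=k_i\ge1$.

(i) If $k=1$, take $\phi_0=1$, so that the perturbation changes only $b$. In general, the vectors $a_0,\dots,a_{k-1}$ are independent by Proposition 2.1. Choose $w_j$ with $w_j^Ta_j=j!$, and with $w_j^Ta_{j'}=0$ for all other $j'<k$. Put $\phi_j(\xi)=w_j^T\overline\xi$. Taylor's formula gives the required expansion. The perturbed field is affine, and its matrix remains in the same class for small $c_j$.

(ii) Let $\xi_0=x^\circ(\tau_i^\circ)$. Since $k\ge1$, the two fields have the same value $a$ at $\xi_0$. We have $a\ne0$, for otherwise $x_i^\circ$ and $x_{i+1}^\circ$ would be the same constant. The function

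$$t\mapsto a^T(x_i^\circ(\tau_i^\circ+t)-\xi_0)$$

has nonzero derivative at $0$. It therefore has a local inverse $\iota$ of class $C^{r+1}$. Let $\chi$ be a smooth cutoff function that equals $1$ near $\xi_0$ and has small compact support, and put

$$\phi_j(\xi)=\chi(\xi)\,\big[\iota\big(a^T(\xi-\xi_0)\big)\big]^j .$$

Then $\phi_j(x_i^\circ(\tau_i^\circ+t))=t^j$ for small $t$. The derivatives of $\phi_j$ up to order $r$ are bounded, so the perturbed field lies in $\mathcal F_{r,L}$ for small $c_j$. □

## References

Ageev, A.L. and T.V. Antonova (2011). On ill-posed problems of localization of singularities. *Trudy Inst. Mat. i Mekh. UrO RAN* **17**(3), 30–45.

Antonova, T.V. (2009). Regularizing algorithms for localizing the breakpoints of a noisy function. *Trudy Inst. Mat. i Mekh. UrO RAN* **15**(1), 44–58.

Del Vecchio, D., R.M. Murray and P. Perona (2003). Decomposition of human motion into dynamics based primitives with application to drawing tasks. *Automatica* **39**, 2085–2098. Statement numbers refer to the preprint version.

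Frick, K., A. Munk and H. Sieling (2014). Multiscale change point inference. *Journal of the Royal Statistical Society B* **76**, 495–580.

Gómez-Gutiérrez, D., C.R. Vázquez, S. Čelikovský, A. Ramírez-Treviño and B. Castillo-Toledo (2017). On the distinguishability and observer design for single-input single-output continuous-time switched affine systems under bounded disturbances with application to chaos-based modulation. *European Journal of Control* **34**, 49–58.

Haimovich, H., R. Seeber, R. Aldana-López and D. Gómez-Gutiérrez (2021). Differentiator for noisy sampled signals with best worst-case accuracy. arXiv:2106.05320.

Küsters, F. and S. Trenn (2018). Switch observability for switched linear systems. *Automatica* **87**, 121–127.

Kutoyants, Yu.A. (1994). *Identification of Dynamical Systems with Small Noise*. Kluwer. Dordrecht.

McShane, E.J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society* **40**, 837–842.

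Micchelli, C.A. and T.J. Rivlin (1977). A survey of optimal recovery. In: *Optimal Estimation in Approximation Theory*. Plenum. New York. pp. 1–54.

Murari, D., E. Jansson, C. Budd and C.-B. Schönlieb (2026). Learning piecewise-smooth dynamical systems. arXiv:2608.19785.

Ozay, N., M. Sznaier, C. Lagoa and O. Camps (2012). A sparsification approach to set membership identification of switched affine systems. *IEEE Trans. on Automatic Control* **57**, 634–648.

Rivlin, T.J. (1990). *Chebyshev Polynomials*. 2nd ed. Wiley. New York.

Vidal, R., A. Chiuso, S. Soatto and S. Sastry (2003). Observability of linear hybrid systems. In: *Hybrid Systems: Computation and Control*. Springer. pp. 526–539.

Yu, Y., S. Chatterjee and H. Xu (2022). Localising change points in piecewise polynomials of general degrees. *Electronic Journal of Statistics* **16**. arXiv:2007.09910.

Zhang, W. and F. Yao (2026). Structural change detection in dynamic systems. arXiv:2606.27614.
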